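# Steffensen-Type Methods: Convergence Radii and a Necessary and Sufficient Condition for Stable Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local theorem of Behl, Argyros and Alansari for two-step Steffensen-type methods gives linear convergence, although the methods are designed to have order four. We prove a local theorem in real Banach spaces, based on one condition on divided differences centred at the solution, which gives both an explicit radius and the order. We then determine the smoothness that order four requires. An order is called stable if it persists, uniformly on bounded sets, under linear preconditioning and quadratic perturbation of the equation. In dimension at least two, the Ren–Wu–Bi method has stable order four for some centred divided difference if and only if $G(x^*+h)=Ph+Q(h,h)+O(\|h\|^3)$, with $P$ invertible and $Q$ bounded and bilinear. The operator need not be continuous at any other point, and in $\mathbb R^n$ a suitable divided difference is computable from function values. For centre-Lipschitz divided differences, a corresponding equivalence holds in every dimension, for every method of the class considered and every stable order in $(3,4]$.

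**Keywords:** Steffensen-type method; divided difference; order of convergence; converse theorem; Banach space

**MSC:** 65J15; 65H10; 47J25

## 1. Introduction

Let $\mathbb E$ be a real Banach space, $\mathbb D\subseteq\mathbb E$ an open set and $G:\mathbb D\to\mathbb E$. We approximate a solution $x^*$ of
$$G(x)=0.\tag{1}$$
After a translation, **we take $x^*=0$ throughout**. Open and closed balls are denoted by $U(x,r)$ and $U[x,r]$.

Steffensen-type methods replace the derivative in Newton's method by a *divided difference*. This assigns to distinct points $a,b$ a bounded linear operator $[a,b]=[a,b;G]$ with $[a,b](a-b)=G(a)-G(b)$. We study the iteration $x_{\sigma+1}=T(x_\sigma)$, where
$$\begin{aligned}&u=x+G(x),\qquad A=[u,x],\qquad y=x-A^{-1}G(x),\\&X=A^{-1}[y,x]-I,\qquad Y=A^{-1}[u,y]-I,\\&T(x)=y-W(X,Y)A^{-1}G(y).\end{aligned}\tag{2}$$
We put $T(x)=x$ if $G(x)=0$, and $T(x)=y$ if $G(y)=0$. Set
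$$B=[y,x]+[u,y]-[u,x]=A(I+X+Y).$$

The method is called *admissible* if there is a function $k:[0,\infty)^2\to[0,\infty]$ with the following properties. It is nondecreasing in each variable, and $k(s,t)=O(s^2+t^2)$ at the origin. Whenever $I+X+Y$ is invertible and $k(\|X\|,\|Y\|)<\infty$, the operator $W(X,Y)$ is defined and
$$K:=I-W(X,Y)(I+X+Y)\quad\text{satisfies}\quad\|K\|\le k(\|X\|,\|Y\|).$$
The three methods treated in [1] are admissible.

**Special case 1** (Ren, Wu and Bi [2]; Wang and Zhang [3]):
$$T(x)=y-B^{-1}G(y).\tag{3}$$
Here $W=(I+X+Y)^{-1}$ and $k=0$.

**Special case 2** (Sharma and Arora [4]):
$$T(x)=y-\big(3I-A^{-1}([y,x]+[u,y])\big)A^{-1}G(y).\tag{4}$$
Here $W=I-X-Y$, $K=(X+Y)^2$ and $k(s,t)=(s+t)^2$.

**Special case 3** (Cordero et al. [5]):
$$T(x)=y-[y,x]^{-1}A\,[u,y]^{-1}G(y).\tag{5}$$
Here $W=(I+X)^{-1}(I+Y)^{-1}$ and $K=WYX$. We take $k(s,t)=st/((1-s)(1-t))$ for $s,t<1$, and $k=\infty$ otherwise.

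Order four was originally established by Taylor expansion. Behl, Argyros and Alansari [1, Theorem 1] proved local convergence from conditions on divided differences alone; see [6,7] for related analyses. Higher orders for other derivative-free methods have been derived from Lipschitz second divided differences [8] or Hölder derivatives [9] on a whole neighbourhood. For the scalar one-step Steffensen method, conditions imposed only at the solution appear in Ostrowski [10] and Păvăloiu [11]. These are sufficient conditions. The Kung–Traub bound [12], recently proved in general by Colbrook [13], limits the order on smooth functions, but does not say which functions allow that order.

The following points remain open after [1].

- **(L₁)** Its theorem asserts linear convergence. With the linear majorants used in its examples, its estimates give order three.
- **(L₂)** The estimate for the second substep is a hypothesis, derived from further conditions for (3) and (4) only. The first substep is also required to reduce the error.
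- **(L₃)** The radius is not shown to be optimal in any case.
- **(L₄)** The smoothness needed for order four is not identified.

We obtain the following answers.

- **(L₁)′** Suppose that $G$ has a quadratic expansion at the solution, with invertible linear part and remainder $O(\|x\|^{1+\alpha})$, $0<\alpha\le2$. With a suitable divided difference, every admissible method has order $1+\alpha+\min\{\alpha,1\}$ (Lemma 1 and Theorem 2). No second substep using the same values guarantees more (Proposition 2).
- **(L₂)′** One centre condition yields explicit estimates for all admissible methods. The first substep may increase the error (Theorem 1).
- **(L₃)′** For method (3), the radius and the error bounds are attained by quadratic operators (Proposition 1).
- **(L₄)′** The expansion is also *necessary* for stable order. We prove this for order four of method (3), with any centred divided difference, in dimension at least two. With centre-Lipschitz divided differences, we prove it for all admissible methods, all dimensions and all orders in $(3,4]$ (Theorem 3 and Corollary 1).

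The terms in (L₄)′ are defined in Section 3. The converse is the main contribution, and we know of no earlier result of this kind for these methods.

## 2. Convergence Analysis I: Local

Let $P$ be an invertible bounded linear operator, and let $L:\mathbb E\times\mathbb E\to\mathbb E$ be bilinear with $\|L\|\le\ell$. Define
$$R(a,b)=P^{-1}[a,b]-I-L(a,\cdot)-L(\cdot,b).$$

Assume:

**(H₁)** There is a symmetric function $w\ge0$, nondecreasing in each variable, such that $\|R(a,b)\|\le w(\|a\|,\|b\|)$. This is required only for the pairs $(a,0)$, $a\in\mathbb D\setminus\{0\}$, and for the pairs $(u,x)$, $(y,x)$, $(u,y)$ of distinct points of $\mathbb D$ that arise in (2) from some $x\in\mathbb D$.

**(H₂)** $\|x+G(x)\|\le\Delta(\|x\|)$ on $\mathbb D$, where $\Delta(t)/t$ is nondecreasing.

Put $v(t)=w(t,0)$ and $\mu=\min\{t,\Delta(t)\}$. Suppressing the argument $t$, define
$$q_1=\ell(t+\Delta)+w(\Delta,t),\qquad \eta=\frac{\ell t\Delta+\mu\,\big(w(\Delta,t)+v(\mu)\big)}{1-q_1},$$
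$$S=w(\eta,t)+w(\Delta,\eta)+w(\Delta,t),\qquad q_2=2\ell\eta+S,\qquad \zeta_0=\eta\,\frac{\ell\eta+S+v(\eta)}{1-q_2},$$
$$\xi_1=\frac{\ell(\eta+\Delta)+w(\eta,t)+w(\Delta,t)}{1-q_1},\qquad \xi_2=\frac{\ell(\eta+t)+w(\Delta,\eta)+w(\Delta,t)}{1-q_1},$$
$$\zeta=\zeta_0+k(\xi_1,\xi_2)(\eta+\zeta_0).$$

**(H₃)** There is $r>0$ such that, for $0<t<r$,
$$q_1<1,\qquad q_2<1,\qquad k(\xi_1,\xi_2)<\infty,\qquad\zeta(t)<t,\qquad U[0,\max\{t,\Delta,\eta\}]\subset\mathbb D.$$

The functions $q_1$, $q_2$, $\xi_1$, $\xi_2$, $\eta(t)/t$ and $\zeta(t)/t$ are nondecreasing on $(0,r)$.

**Theorem 1.** *Let the method be admissible, and assume (H₁)–(H₃). If $0<\|x_0\|<r$, then the iteration is well defined and, as long as $x_\sigma\ne0$,*
$$\|y_\sigma\|\le\eta(\|x_\sigma\|),\qquad\|x_{\sigma+1}\|\le\zeta(\|x_\sigma\|)\le d\,\|x_\sigma\|,\qquad d=\frac{\zeta(\|x_0\|)}{\|x_0\|}<1.\tag{6}$$
*Hence $x_\sigma\to0$. Moreover, $0$ is the only solution of (1) in $U(0,r)$.*

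**Proof.** Let $0<t=\|x\|<r$. Put $\rho(0)=0$ and, for $a\neq0$,
$$\rho(a)=P^{-1}G(a)-a-L(a,a)=R(a,0)a.$$
Then $\|\rho(a)\|\le v(\|a\|)\|a\|$, and so
$$\|P^{-1}G(a)\|\ge\big(1-\ell\|a\|-v(\|a\|)\big)\|a\|.\tag{7}$$
Since $\ell t+v(t)\le q_1<1$, we get $G(x)\ne0$. This proves uniqueness and shows that $u\ne x$.

We have $\|P^{-1}A-I\|\le q_1$, so $A$ is invertible and $\|A^{-1}P\|\le(1-q_1)^{-1}$. The secant equation gives $Ay=Ax-G(x)=Au-G(u)$. Consequently,
$$P^{-1}Ay=L(u,x)+R(u,x)x-\rho(x)=L(u,x)+R(u,x)u-\rho(u).\tag{8}$$
Using the first expression if $t\le\Delta$ and the second otherwise, we obtain $\|y\|\le\eta$.

If $G(y)=0$, then (7) and $\ell\eta+v(\eta)\le q_2<1$ give $T(x)=y=0$. Suppose that $G(y)\ne0$. Then $y\ne x$ because $G(x)=A(x-y)$, and $y\ne u$ because $G(u)=A(u-y)$. In the sum defining $B$, the terms $L(u,\cdot)$ and $L(\cdot,x)$ cancel:
$$P^{-1}B=I+L(y,\cdot)+L(\cdot,y)+\Sigma,\qquad\Sigma=R(y,x)+R(u,y)-R(u,x),\qquad\|\Sigma\|\le S.$$
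Thus $B$ is invertible, and $z=y-B^{-1}G(y)$ satisfies
$$P^{-1}Bz=L(y,y)+\Sigma y-\rho(y).$$
Hence $\|z\|\le\zeta_0$. Next,
$$P^{-1}AX=L(y-u,\cdot)+R(y,x)-R(u,x),\qquad P^{-1}AY=L(\cdot,y-x)+R(u,y)-R(u,x),$$
so $\|X\|\le\xi_1$ and $\|Y\|\le\xi_2$. Since $WA^{-1}=(I-K)B^{-1}$, we have
$$T(x)=z+KB^{-1}G(y)=z+K(y-z).\tag{9}$$
Therefore $\|T(x)\|\le\zeta(t)$. Induction and the monotonicity of $\zeta(t)/t$ give (6). □

**Remark 1.** For $L=0$, (H₁) is a centre condition of the type (H₄), (H₈) in [1]. Since $w(0,0)$ may be positive, nondifferentiable operators are included. Conditions (H₅) and (H₆) of [1] are not needed, and neither is $\eta(t)<t$. As in [1, Remark 1], one may always take
$$\Delta(t)=\big(\|I+P\|+\|P\|(\ell t+v(t))\big)t.$$
The two theorems use different majorants, so we do not claim that $r$ exceeds the radius of [1] for every choice of them. Section 5 gives a comparison.

## 3. Convergence Analysis II: The Order and Its Converse

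For $0<\alpha\le2$, consider the following condition at the single point $0$.

**(E$_\alpha$)** $G(x)=Px+Q_0(x,x)+O(\|x\|^{1+\alpha})$ as $x\to0$, where $P$ is bounded, linear and invertible, and $Q_0$ is bounded, bilinear and symmetric.

Write $m=\max\{\|a\|,\|b\|\}$. A pair of distinct points is *$\kappa$-separated* if $m\le\kappa\|a-b\|$. An estimate holds *on separated pairs* if, for each $\kappa\ge1$, it holds for all $\kappa$-separated pairs near $0$. The constants and the neighbourhood may depend on $\kappa$. A divided difference, defined near $0$, is called

- *centred* if $\|P_0^{-1}[a,b]-I\|\le q<1$ on separated pairs, for some invertible $P_0$;
- *centre-Lipschitz* if $\|P_0^{-1}[a,b]-I\|=O(m)$ on separated pairs, for some invertible $P_0$;
- *$\alpha$-accurate* if $\|R(a,b)\|=O(m^\alpha)$ on separated pairs, for some $P$ and $L$ as in Section 2.

An $\alpha$-accurate divided difference is centred, and it is centre-Lipschitz if $\alpha\ge1$. The first two notions are the usual centre conditions, restricted to separated pairs.

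Steffensen-type methods depend on the scaling of the equation [14]. We ask that their order depend neither on the scaling nor on the quadratic term. For an invertible operator $\Lambda$ and a bounded symmetric bilinear map $Q$, put
$$G_{\Lambda,Q}(x)=\Lambda\big(G(x)+Q(x,x)\big),\qquad[a,b;G_{\Lambda,Q}]=\Lambda\big([a,b;G]+Q(a+b,\cdot)\big).\tag{10}$$

**Definition 1.** A method has *stable order $p$* if for each $N$ there are $C,\varepsilon>0$ with the following property. Whenever $\|\Lambda\|,\|\Lambda^{-1}\|,\|Q\|\le N$ and $\|x\|<\varepsilon$, step (2) for $G_{\Lambda,Q}$ is defined and $\|T(x)\|\le C\|x\|^p$.

Taking $\Lambda=I$ and $Q=0$ shows that stable order $p$ implies Q-order at least $p$. Remark 2 explains why a converse needs some form of stability.

In $\mathbb R^n$, put $c=(a+b)/2$ and $h=a-b$, and define
$$Je_j=\frac{G(c+\|h\|e_j)-G(c-\|h\|e_j)}{2\|h\|},\qquad[a,b;G]=J+\frac{\big(G(a)-G(b)-Jh\big)h^{\top}}{h^{\top}h}.\tag{11}$$
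This is a central difference matrix with the rank-one secant correction familiar from midpoint discrete gradients [15]. It uses $2n+2$ values of $G$.

**Lemma 1.** *The operator $G$ satisfies (E$_\alpha$) if and only if it has an $\alpha$-accurate divided difference. In $\mathbb R^n$, one can then use (11).*

**Proof.** Given an $\alpha$-accurate divided difference, take $b=0$ to obtain (E$_\alpha$). Conversely, let $g$ be the remainder in (E$_\alpha$), and let $\varphi_h$ be a norm-one functional with $\varphi_h(h)=\|h\|$. Then
$$[a,b]=P+Q_0(a+b,\cdot)+\big(g(a)-g(b)\big)\varphi_h(\cdot)/\|h\|$$
is a divided difference. Its last term is $O(m^\alpha)$ on separated pairs, so we may take $L=P^{-1}Q_0$.

Formula (11) is linear in $G$, and gives $P+Q_0(a+b,\cdot)$ for the polynomial part. Applied to $g$, it divides values of size $O(m^{1+\alpha})$ by $\|h\|\ge m/\kappa$. It is therefore $\alpha$-accurate. □

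The same computation shows that (11), applied directly to $G_{\Lambda,Q}$, agrees with (10).

**Theorem 2.** *With an $\alpha$-accurate divided difference, $0<\alpha\le2$, every admissible method has stable order*
$$p(\alpha)=1+\alpha+\min\{\alpha,1\}.$$

**Proof.** Fix $N$, and put $\gamma=\min\{\alpha,1\}$ and $t=\|x\|$. For $G_{\Lambda,Q}$, replace $P$ by $\Lambda P$ and $L$ by $L+P^{-1}Q$. This leaves $R$ unchanged, so all constants below are uniform in $\Lambda$ and $Q$.

For small $t$ we have $ct\le\|G_{\Lambda,Q}(x)\|\le Ct$. Hence (H₂) holds with a linear $\Delta$, and $(u,x)$ is $\kappa$-separated for a fixed $\kappa\ge2$. It follows that $A$ is invertible and that (8) applies. The two expressions in (8) give
$$\|y\|\le Ct^\gamma\min\{\|x\|,\|u\|\}\le\tfrac12\min\{\|x\|,\|u\|\}.$$
Thus $(y,x)$ and $(u,y)$ are $2$-separated whenever their points are distinct. Consequently, (H₁) holds on a small ball with $w(s,t)=C\max\{s,t\}^\alpha$.

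Now $\eta=O(t^{1+\gamma})$, $S+v(\eta)=O(t^\alpha)$ and $\xi_1,\xi_2=O(t^\gamma)$. Since $\alpha\le2\gamma\le1+\gamma$,
$$\zeta=O\big(t^{1+\gamma}(t^{1+\gamma}+t^\alpha+t^{2\gamma})\big)=O(t^{1+\gamma+\alpha}).$$
So (H₃) holds for a small $r$, and Theorem 1 applies. □

Two lemmas are needed for the converse.

**Lemma 2.** *For unit vectors $a,b$, there is a functional $\varphi$ with $\|\varphi\|\le1$ and $|\varphi(a)|,|\varphi(b)|\ge1/3$. There is also an invertible $\Lambda$ with $\Lambda a=b$ and $\|\Lambda\|,\|\Lambda^{-1}\|\le7$.*

**Proof.** Let $\varphi_a,\varphi_b$ be norming functionals for $a,b$. If neither has the required property, their average does. Take $\Lambda=I+(b-a)\varphi(\cdot)/\varphi(a)$, whose inverse is $I+(a-b)\varphi(\cdot)/\varphi(b)$. □

Write $\delta_hG(a)=G(a+h)-G(a)$. The next lemma is in the tradition of Whitney's theorem on bounded differences [16], and its proof uses Hyers's rescaling method [17].

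**Lemma 3.** *Let $s>2$. Suppose that, for small $a$,*
$$\|G(a)\|\le C\|a\|,\qquad\|\delta_h^3G(a)\|\le C\|a\|^s\quad\text{whenever }\|h\|\le\|a\|/18.$$
*If $\dim\mathbb E\ge2$, then $G(a)=Pa+Q_0(a,a)+O(\|a\|^s)$, with $P$ bounded linear and $Q_0$ bounded, bilinear and symmetric. If $\mathbb E=\mathbb R$, such an expansion holds on each side of $0$.*

**Proof.** The third differences of the finite sequence $G(ja/18)$, $18\le j\le144$, are $O(\|a\|^s)$. The sequence therefore differs by $O(\|a\|^s)$ from a quadratic polynomial in $j$. With $(\Theta G)(a)=G(2a)$, it follows that
$$(\Theta-1)(\Theta-2)(\Theta-4)G(a)=G(8a)-7G(4a)+14G(2a)-8G(a)=O(\|a\|^s).$$

Let $\pi_0,\pi_1,\pi_2$ be the Lagrange polynomials for the nodes $1,2,4$, and put $G_i=\pi_i(\Theta)G$. Then $G=G_0+G_1+G_2$ and $G_i(2a)-2^iG_i(a)=O(\|a\|^s)$. Since $i<s$, summing a geometric series shows that
$$F_i(a)=\lim_{j\to\infty}2^{ij}G_i(2^{-j}a)$$
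exists for every $a\in\mathbb E$, and that $G_i(a)=F_i(a)+O(\|a\|^s)$. We have $F_0=0$ and $F_i(2a)=2^iF_i(a)$, and each $F_i$ is bounded on bounded sets. The $G_i$ inherit the third difference estimate. Passing to the limit gives
$$\delta_h^3F_i(a)=0\qquad\text{for }\|h\|\le\|a\|/18.$$

Consider a compact segment that misses $0$. On every sufficiently fine arithmetic progression in it, $F_i$ is a quadratic polynomial in the index. For a small step $h$ along the segment, a progression $a,a+h,\dots,a+2nh$ with $n\ge c/\|h\|$ fits into a slightly longer segment that also misses $0$. Interpolation at the indices $0,n,2n$ gives $\|F_i(a+h)-F_i(a)\|\le C/n$. Thus $F_i$ is continuous on the segment. At the rational subdivision points it agrees with the quadratic interpolating it at the ends and the midpoint, so it equals that quadratic. Together with $F_i(2a)=2^iF_i(a)$, this proves the assertion for $\mathbb E=\mathbb R$.

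Now let $V$ be a subspace of finite dimension at least two. On an open box in $V$ that misses $0$, the map $F_i$ is quadratic in each coordinate, and hence is a polynomial by Lagrange interpolation. Its total degree is at most two, because it is quadratic along every line. Since $V\setminus\{0\}$ is connected, all boxes give the same polynomial. The identity $F_i(2a)=2^iF_i(a)$ makes this polynomial homogeneous of degree $i$. As $V$ is arbitrary, $P=F_1$ is linear and the polarization $Q_0$ of $F_2$ is bilinear. Both are bounded. □

**Theorem 3.** *Assume one of the following.*

*(a) $\dim\mathbb E\ge2$, $\alpha=2$, the divided difference is centred, and method (3) has stable order four.*

*(b) $1<\alpha\le2$, the divided difference is centre-Lipschitz, and some admissible method has stable order $2+\alpha$.*

*Then $G$ satisfies (E$_\alpha$).*

**Proof.** In both cases, $[a,b]$ and its inverse are bounded on separated pairs. Taking $b=0$ gives $\|G(a)\|\asymp\|a\|$, where $\asymp$ denotes two-sided bounds with positive constants.

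Fix $a$ with $t=\|a\|>0$ small. If $\dim\mathbb E\ge2$, choose $b$ with $\|b\|=\operatorname{dist}(b,\mathbb Ra)=t$, which is possible in any plane containing $a$. If $\mathbb E=\mathbb R$, take $b=-a$. Throughout, let
$$u\in U[a,t/6],\qquad x\in U[b,t/6].$$
Then $(u,x)$ is $2$-separated, and $\|u\|\asymp\|x\|\asymp\|u-x\|\asymp t$. Put $A=[u,x;G]$ and $y_0=x-A^{-1}G(x)$. All constants below are independent of $a,b,u,x$.

*Step 1: Prescribing the auxiliary point.* Let $\|Q\|\le N$, with $N$ fixed, and write $G_Q=G_{I,Q}$. For small $t$ we have $\|G_Q(x)\|\asymp t$. By Lemma 2 and a scaling, there is $\Lambda$ with $\Lambda G_Q(x)=u-x$, such that $\Lambda$ and $\Lambda^{-1}$ are uniformly bounded. The step for $G_{\Lambda,Q}$ from $x$ then uses the prescribed point $u$, and $\Lambda$ cancels from the rest of (2). Denote the resulting points by $y_Q$ and $T_Q$. Stable order gives $\|T_Q\|\le Ct^{2+\alpha}$.

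The operator $A_Q=A+Q(u+x,\cdot)$ and its inverse are bounded for small $t$. Expanding $A_Q(x-y)=G_Q(x)$ shows that $y_Q$ is the unique solution $y$ of
$$A(y-y_0)=Q(u,x)-Q(u+x,y).\tag{12}$$
The right-hand side also equals $Q(u-y,x-y)-Q(y,y)$.

Define
$$\Phi(y;u,x)=\big([y,x]+[u,y]-[u,x]\big)y-G(y).$$
We claim that
$$\|\Phi(y;u,x)+Q(y,y)\|\le Ct^{2+\alpha}\qquad\text{if }y=y_Q\ne0.\tag{13}$$

Indeed, $x-y=A_Q^{-1}G_Q(x)$ and $u-y=A_Q^{-1}G_Q(u)$ have norms comparable to $t$. Hence $\|y\|\le Ct$, and $(y,x)$ and $(u,y)$ are $\kappa$-separated for a fixed $\kappa$. The operator $B_Q=[y,x]+[u,y]-[u,x]+2Q(y,\cdot)$ is therefore uniformly bounded. Also, $G_Q(y)\ne0$ and
$$B_Qy-G_Q(y)=\Phi(y;u,x)+Q(y,y).$$
In case (a), the left-hand side is $B_QT_Q$, which proves (13).

In case (b), the identity $A_Qy=(A_Q-[x,0;G_Q])x$ gives $y=O(t^2)$. Moreover, $X,Y=O(t)$, so $B_Q^{-1}$ is bounded and $K=O(t^2)$. By (9), the left-hand side equals $B_Q(T_Q+O(t^4))$. This again proves (13).

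*Step 2: We have $\|y_0\|\le Ct^2$.* In case (b), this has just been shown. In case (a), we construct a perturbation that leaves the first substep unchanged but alters the second. Write $y=y_0$, and suppose that $y\ne0$.

One of $a,b$ has distance at least $t/3$ from $\mathbb Ry$. Otherwise, there are scalars with $\|a-\lambda y\|<t/3$ and $\|b-\lambda'y\|<t/3$. Then $|\lambda'/\lambda|<2$ and $\|b-(\lambda'/\lambda)a\|<t$, contrary to the choice of $b$.

Hence one of the vectors $u-y$, $x-y$ has distance at least $t/6$ from $\mathbb Ry$. Call it $g$, and call the other $g'$. Both have norms comparable to $t$. Choose a norm-one functional $\chi$ with $\chi(y)=0$ and $\chi(g)\ge t/6$, and put
$$\nu=\chi(g)g'+\chi(g')g.$$
From $\chi(\nu)=2\chi(g)\chi(g')$ we get $|\chi(g')|\le3\|\nu\|/t$. Therefore
$$\tfrac t6\|g'\|\le\|\nu\|+|\chi(g')|\,\|g\|\le C\|\nu\|,$$
and so $\|\nu\|\ge ct^2$.

Let $\psi$ and $\theta$ be norming functionals for $y$ and $\nu$, and let $e$ be a unit vector. Define
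$$Q(h,h')=\Big(\psi(h)\psi(h')+\tau\big(\chi(h)\theta(h')+\chi(h')\theta(h)\big)\Big)e,\qquad\tau=\frac{\|y\|^2-\psi(g)\psi(g')}{\|\nu\|}.$$
Then $\|Q\|\le C$ and $Q(g,g')=Q(y,y)=\|y\|^2e$. By (12), $y_Q=y_0$. Apply (13) to this $Q$ and to $Q=0$, and subtract. The result is $\|y_0\|^2\le Ct^4$.

*Step 3: Mixed differences are small.* Let $y$ be any vector with $\|y\|=t^2$. By Lemma 2, choose $\varphi$ with $\|\varphi\|\le1$, $|\varphi(u)|\ge\|u\|/3$ and $|\varphi(x)|\ge\|x\|/3$. Put
$$Q(h,h')=\frac{\varphi(h)\varphi(h')}{\varphi(u)\varphi(x)-\varphi(u+x)\varphi(y)}\,A(y-y_0).$$
The denominator has modulus at least $ct^2$, so Step 2 gives $\|Q\|\le C$. By (12), $y_Q=y$. Since $Q(y,y)=O(t^4)$, estimate (13) yields
$$\|\Phi(y;u,x)\|\le Ct^{2+\alpha}.$$

This holds with the same $y$ for the four pairs $(u,x)$, $(u,b)$, $(a,x)$ and $(a,b)$. In the alternating sum of the four values of $\Phi$, the term $G(y)$ and all divided differences with the node $y$ cancel. What remains is $-\Omega y$, where
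$$\Omega=[u,x]-[u,b]-[a,x]+[a,b].$$
Since $y$ is an arbitrary vector of norm $t^2$,
$$\|\Omega\|\le Ct^\alpha.\tag{14}$$

*Step 4: Third differences are small.* The secant equations give
$$[u,x](u-x)-[u,b](u-b)-[a,x](a-x)+[a,b](a-b)=0,$$
which can be rearranged as
$$\big([u,b]-[a,b]\big)(x-b)=\big([a,x]-[a,b]\big)(u-a)+\Omega(u-x).\tag{15}$$
The first term on the right is affine in $u$, and the second is $O(t^{1+\alpha})$ by (14).

Let $\|h\|\le t/18$, and put $u_j=a+jh$ and $M_j=[u_j,b]$ for $0\le j\le3$. Take second differences in $j$ in (15), and let $x-b$ range over $U[0,t/6]$. We obtain
$$\|\delta^2M_0\|+\|\delta^2M_1\|\le Ct^\alpha,$$
where $\delta M_j=M_{j+1}-M_j$. Since $G(u_j)=G(b)+M_j(u_j-b)$, the discrete product rule gives
$$\delta_h^3G(a)=(\delta^3M_0)(u_3-b)+3(\delta^2M_0)h=O(t^{1+\alpha}).$$
Thus Lemma 3 applies with $s=1+\alpha$.

*Step 5: Conclusion.* If $\dim\mathbb E\ge2$, Lemma 3 gives the expansion. The centre condition gives $\|P_0^{-1}G(a)-a\|\le q\|a\|$ near $0$. Letting $a\to0$ along rays yields $\|P_0^{-1}P-I\|\le q<1$, so $P$ is invertible.

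If $\mathbb E=\mathbb R$, we are in case (b). Lemma 3 and the centre-Lipschitz condition give
$$G(x)=P_0x+c_\pm x^2+O(|x|^{1+\alpha})\qquad\text{for }\pm x>0.$$
For $a=t$ and $b=-t$, it follows that
$$[u,x]=P_0+c_-(u+x)+(c_+-c_-)\frac{u^2}{u-x}+O(t^\alpha).$$
At $u=-x=7t/6$, this gives $\Omega=-(c_+-c_-)t/156+O(t^\alpha)$. Since $\alpha>1$, estimate (14) forces $c_+=c_-$. □

Combining Lemma 1 with Theorems 2 and 3 gives the characterization.

**Corollary 1.**

*(i) Let $\dim\mathbb E\ge2$. Then $G$ satisfies (E$_2$) if and only if it has a centred divided difference for which method (3) has stable order four.*

*(ii) Fix an admissible method and $3<p\le4$, in any dimension. Then $G$ satisfies (E$_{p-2}$) if and only if it has a centre-Lipschitz divided difference for which that method has stable order $p$.*

*In $\mathbb R^n$, whenever these conditions hold, (11) is such a divided difference.*

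**Remark 2.** No differentiability is assumed in Theorem 3(a); differentiability at the solution is part of its conclusion. Stability, however, cannot be omitted. Consider
$$G(x)=(x_1,\ x_2+|x_1|/2)$$
on $\mathbb R^2$. Use the divided difference with unit diagonal, zero upper entry, and lower entry $(|a_1|-|b_1|)/(2(a_1-b_1))$, taken to be zero if $a_1=b_1$. It is centred. The first coordinate of $y$ vanishes, so $G(y)=y$, and all the divided differences fix $y$. Methods (3)–(5) therefore reach the solution in one step, although $G$ is not differentiable there.

## 4. Special Cases and Applications

**Case 1: Differentiable operators.** Suppose that $G$ is continuously differentiable near $0$ and that
$$P^{-1}G'(x)=I+2L(x,\cdot)+O(\|x\|^\alpha),$$
with $L$ bounded, bilinear and symmetric. Integration shows that $[a,b]=\int_0^1G'(b+\theta(a-b))\,d\theta$ is $\alpha$-accurate. For $\alpha=2$, methods (3)–(5) thus have order four, even if $G''$ exists only at the solution.

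**Case 2: Quadratic operators.** Here one can take $w=0$, and Theorem 1 is exact for method (3). Certifying an optimal radius by a two-cycle is a known device; see [18,19].

**Proposition 1.** *Let $\beta,\ell>0$, $w=0$ and $\Delta(t)=(1+\beta)t+\beta\ell t^2$. For method (3), let $r$ be the solution of $\zeta(r)=r$ with $q_1,q_2<1$. There is a quadratic operator on $\mathbb R^8$, with the sum norm, satisfying (H₁)–(H₃) and having the following property. For each $0<t\le r$, some starting point of norm $t$ gives*
$$\|y_\sigma\|=\eta(\|x_\sigma\|),\qquad\|x_{\sigma+1}\|=\zeta(\|x_\sigma\|)\qquad\text{for all }\sigma.$$
*For $t=r$, this orbit is a two-cycle.*

**Proof.** We have
$$\eta=\frac{\ell t\Delta}{1-\ell(t+\Delta)},\qquad\zeta=\frac{\ell\eta^2}{1-2\ell\eta}.$$
On the interval where $q_1,q_2<1$, the ratio $\zeta(t)/t$ increases strictly from $0$ to $\infty$. So $r$ is well defined.

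Label the standard basis $e_i,f_i$, $i\in\mathbb Z/4\mathbb Z$. Put $Pe_i=\beta f_i$ and $Pf_i=\beta e_i$. For $i\in\{0,2\}$ and $g\in\{e_i,f_i,f_{i+1}\}$, define a symmetric $L$ by
$$L(g,e_i)=\ell e_{i+1},\qquad L(g,e_{i+1})=-\ell e_{i+1},$$
$$L(e_{i+1},e_{i+1})=\ell e_{i+2},\qquad L(e_{i+1},e_{i+2})=-\ell e_{i+2},$$
and let $L$ vanish on all other pairs of basis vectors. The listed unordered pairs are distinct, and $\|L\|=\ell$. Take
$$G(x)=P\big(x+L(x,x)\big),\qquad[a,b]=P\big(I+L(a+b,\cdot)\big).$$
Then (H₁)–(H₃) hold.

For $x=te_i$ with $i\in\{0,2\}$, we get $u=te_i+\beta tf_i+\beta\ell t^2f_{i+1}$. Hence
$$L(u,x)=\ell t\Delta\,e_{i+1},\qquad P^{-1}Ae_{i+1}=(1-q_1)e_{i+1},$$
and (8) gives $y=\eta e_{i+1}$. Next, $L(y,y)=\ell\eta^2e_{i+2}$ and $P^{-1}Be_{i+2}=(1-2\ell\eta)e_{i+2}$. Thus $T(te_i)=\zeta(t)e_{i+2}$, which proves both assertions. □

**Case 3: Arbitrary second substeps.** The exponent in Theorem 2 cannot be raised by changing $T$. The argument is the standard one of two functions with identical data; compare [12].

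**Proposition 2.** *Let $0<\alpha\le2$, and consider any rule that computes $T(x)$ from $x$, $G(x)$, $G(u)$ and $G(y)$. For each small $t>0$, there is a scalar function $G$ with a zero $x^*$ such that*
$$|t-x^*|\asymp t,\qquad|T(t)-x^*|\ge ct^{p(\alpha)}.$$
*The function satisfies (E$_\alpha$) at $x^*$. The constants and the neighbourhood in (E$_\alpha$), as well as $c>0$, are independent of $t$.*

**Proof.** Let $\gamma=\min\{\alpha,1\}$, $G_1(s)=s+|s|^{1+\gamma}$ and $x=t$. Then $u\sim2t$ and
$$y=\frac{xu\,(u^\gamma-x^\gamma)}{(u-x)[u,x;G_1]}\asymp t^{1+\gamma}.$$
Fix a smooth, compactly supported $\chi$ with $\chi(0)=1$, and put
$$G_2(s)=G_1(s)+t^{\alpha-2}(s-x)(s-u)(s-y)\chi(s/t).$$
The $j$th derivative of the added term is $O(t^{1+\alpha-j})$. So $G_1$ and $G_2$ are uniformly bounded in $C^{1,\alpha}$ near $0$ if $\alpha\le1$, and in $C^{2,\alpha-1}$ if $\alpha>1$. Their derivatives lie in $[1/2,2]$ on a fixed neighbourhood of $0$.

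Since $|G_2(0)|\asymp t^{p(\alpha)}$, the function $G_2$ has a zero at distance comparable to $t^{p(\alpha)}$ from the zero of $G_1$. Both functions generate the same $u$ and $y$, and they agree at $x$, $u$ and $y$. The rule returns the same point for both, so its error is at least $ct^{p(\alpha)}$ for one of them. □

## 5. Numerical Applications

**Example 1.** Consider the operator from [1, Example 1],
$$G(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\Big).$$
Use the maximum norm, $\mathbb D=U(0,1)$ and the integral divided difference. Take
$$P=I,\qquad L(a,b)=\big(\tfrac12a_1b_1,\ \tfrac{e-1}2a_2b_2,\ 0\big),\qquad\ell=\tfrac{e-1}2.$$
Let $f(t)=e^t-1-t-t^2/2$. Its Taylor coefficients are nonnegative, so (H₁) holds with $w(s,t)=(f(s)-f(t))/(s-t)$, extended by continuity. Condition (H₂) holds with $\Delta(t)=2t+\ell t^2$.

By monotonicity, it is enough to check (H₃) at $t=r$. This is done in Table 1.

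**Table 1.** Admissible radii for Example 1, with the functions at $t=r$ rounded to three decimals.

| Method | $r$ | $\Delta$ | $q_1$ | $\eta$ | $q_2$ | $\zeta$ |
|---|---|---|---|---|---|---|
| (3) | 0.20 | 0.434 | 0.604 | 0.222 | 0.528 | 0.162 |
| (4) | 0.15 | 0.319 | 0.435 | 0.082 | 0.204 | 0.136 |
| (5) | 0.14 | 0.297 | 0.402 | 0.067 | 0.168 | 0.071 |

The radius reported in [1] is $0.13771$. In addition, our bound satisfies $\zeta(t)=O(t^4)$, so it certifies order four. The first row has $\eta(r)>r$, a situation that the hypotheses of [1] exclude.

**Example 2.** Let $\omega$ be the indicator function of $\mathbb Q^2$, and put
$$G(x)=\big(x_1+x_2^2+\omega(x)\|x\|^3,\ x_2+x_1x_2\big).$$
This operator is discontinuous at every $x\ne0$, but it satisfies (E$_2$). With (11), methods (3)–(5) converge locally with stable order four.

**Example 3.** The operator
$$G(x)=\big(x_1+x_2^2,\ x_2+|x_1|^{5/2}\big)$$
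is twice continuously differentiable. It satisfies (E$_\alpha$) exactly when $\alpha\le3/2$. With (11), every admissible method has stable order $7/2$. By Theorem 3, no centre-Lipschitz divided difference gives a higher stable order, and no centred one gives method (3) stable order four.

## 6. Conclusions

For admissible two-step Steffensen-type methods, one centre condition gives a computable radius, error bounds and the order of convergence. In the settings of Corollary 1, stable order four is equivalent to a quadratic expansion with invertible linear part and cubic remainder at the solution alone.

Some questions remain. Without the centre-Lipschitz assumption, the converse is proved only for method (3), order four and dimension at least two. Optimality of the radius is proved only for method (3) with $w=0$ and the functions $\Delta$ of Proposition 1. The semi-local theorem of [1] is not addressed here.
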